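# Limits of Hierarchical Supervision When Workers Hear Rumors

Claude

*Autonomous unpublished manuscript*

## Abstract

De Alfaro, Faella, Polychronopoulos and Shavlovsky showed that a hierarchy lets a supervisor keep an arbitrarily large crowd truthful with a constant number of checks. Their guarantee tolerates unskilled workers, but assumes that workers know nothing about each other's skill. We determine how much of it survives when workers may hear arbitrary rumors about each other's skill and instructions.

We study one-round schemes for binary tasks, with boundedly many tasks per worker and workers per task. Each worker is independently unskilled with a fixed probability. In every equilibrium, all but a small expected fraction of the other workers must be truthful. Suppose that the supervisor checks $B$ tasks chosen in advance, that penalties are at most $\Lambda$ times the cost of effort, and that the instructions leave at most $w$ candidates for sharing a task with any given worker. When $\Lambda$ and $w/\log\Lambda$ exceed a constant, the largest crowd that can be supervised has size
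$$B\cdot\exp\bigl(\Theta(\Lambda\min\{w,\Lambda B\})\bigr).$$
The impossibility half holds for every randomized assignment and every penalty rule. For a fixed, sufficiently large penalty, $N$ workers need $\Theta(\log N)$ checks if the assignment can be kept secret, and $\Theta(N)$ checks if it is public. These two bounds hold even if the supervisor chooses the checks after reading the reports. If the rumors are independent of the instructions, one check suffices for all large $N$.

## 1 Introduction

A supervisor who hires a crowd can check only a few of its answers. De Alfaro et al. [1] proposed to let the workers do the rest. They place the workers in a tree, let each one share a task with its parent, and penalize disagreement with the parent. The supervisor checks only the first level. Every worker is then truthful in every equilibrium, whatever the depth of the tree. They extend this guarantee to the proficient members of a crowd that also contains less proficient workers, assuming that no worker has information about the proficiency of any other.

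In a classroom or on a workers' forum, that assumption is hard to enforce. Students have opinions about who is competent, and they can mention their level to each other. It is natural to ask whether the constant-supervision guarantee can be strengthened so that it holds whatever the workers have heard.

We show that it cannot, and we find the best guarantee that can replace it. Our rumors are correlated signals from a common prior, and workers interpret them correctly. There are no side payments and no joint deviations. A rumor may concern who is unskilled and what the scheme has told each worker. It reveals nothing about the answers to the tasks, and nothing further about the scheme's secret choices.

The difficulty is that a hierarchy amplifies doubt. With some tiny probability, everyone on the first level is unskilled. A second-level worker who hears a mostly reliable warning of this event stops working, including when the warning is false. The second level is therefore idle slightly more often than the first. A warning about the second level stops the third, and the probability of idleness grows geometrically until it reaches one. In the trees of [1], suitable rumors stop all work beyond a constant depth, in every equilibrium.

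A designer could respond by giving workers several superiors, adding cycles, randomizing the assignment, or letting each penalty depend on all the reports. Our main result bounds what these measures can achieve in one round, when each worker has boundedly many tasks and each task has boundedly many workers. With $B$ preplanned checks, penalty-to-cost ratio $\Lambda$, and at most $w$ candidate co-workers per worker, the largest manageable crowd has size $B\exp(\Theta(\Lambda\min\{w,\Lambda B\}))$, provided that $\Lambda$ and $w/\log\Lambda$ are large enough. A tree of blocks of workers, joined by secret random matchings, attains this size.

For a fixed, sufficiently large penalty and a large crowd of $N$ workers, we obtain three regimes.

| What rumors can depend on | Checks needed |
|---|---|
| Skills only | $1$ |
| Skills and everything the workers are told, with a secret assignment | $\Theta(\log N)$ |
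| Skills and the assignment | $\Theta(N)$ |

We prove the last two bounds also for a supervisor who reads all the reports before deciding what to check. If one insists on a constant number of preplanned checks, the penalty must grow as $\Theta(\sqrt{\log N})$.

We develop the results for workers who either work or shirk. We then show that the impossibility results for trees and for preplanned checks, at a fixed penalty, also hold for a population with smooth effort functions that meets the conditions of [1].

## 2 Related Work

The closest work is [1]. Besides constructing supervision trees, it asks how much workers must be told, and its answer is their level, or $\Theta(\log\log N)$ bits. We ask what must be withheld from them. Our results do not contradict its theorem on heterogeneous crowds [1, Theorem 5]. They show what it costs to remove that theorem's informational assumption.

Gao, Wright and Leyton-Brown [4] show that many peer-prediction mechanisms save no spot checks when workers can coordinate on cheap features of the tasks. They point to the hierarchical mechanism as a different approach, which gives up anonymity. Our lower bounds apply to non-anonymous schemes and use no task features.

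Goel and Faltings [6] give gold tasks to a constant number of workers and propagate accuracy estimates to the rest. Truthfulness is dominant among uniform strategies, in the limit of many shared tasks. Their mechanism assigns new tasks in response to earlier reports, so it lies outside our one-round, bounded-workload model. Zarkoob, Fu and Leyton-Brown [15] let the spot checks depend on the reports. Section 6.2 covers such checks under a hard budget.

Winter [14] and Halac, Lipnowski and Rappoport [7] use public and private ranks to make effort the unique outcome in a team. Ichihashi, Li and Zou [8] show that the cheapest contracts making information acquisition uniquely rationalizable are monitoring hierarchies, and that confidential assignment relaxes the resulting distortion. In their model every agent is able to work, and confidentiality helps by supporting rare, large bonuses. Here payments are bounded, and confidentiality determines how large the organization can be.

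The contagion that we use comes from Rubinstein's electronic mail game [11]. Kajii and Morris [9] bound how far such contagion can amplify a small probability, and our Lemma 3 is an estimate in that spirit. Pei and Strulovici [10] use contagion to defeat an agreement mechanism for two agents with costly information, and they design mechanisms for which some good equilibrium survives. Our Theorem 1 is a direct adaptation of this known idea. Our contributions are the bounds for all schemes and the construction that matches them. Quantifying over all side information follows Bergemann and Morris [2].

Williamson [13] argued that loss of control limits the size of a hierarchy. Calvo and Wellisz [3] showed that this depends on whether workers know when they are monitored. In our model the limit comes from workers' beliefs about each other, even though the checks remain secret.

## 3 Crowdsourcing Model

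There is a set $U$ of $N$ workers. Each worker receives an ordered list of $k$ distinct tasks, and each task is given to at most $r$ workers. Some bound on $r$ is needed, since one checked task given to everyone would verify the whole crowd. Two workers are *neighbors* if they share a task, so a worker has at most $\Delta=k(r-1)$ neighbors.

The correct answers are independent and uniform in $\{-1,1\}$. Before working, a worker can distinguish its tasks only by their positions in its list and by what the scheme tells it.

**Effort.** Each worker has a *type*. It is *unskilled* with probability $\delta$ and *proficient* otherwise, independently of the other workers. A proficient worker may *work* at cost $c>0$. It then obtains an observation for each of its tasks, independently correct with probability $(1+a)/2$. As in [1], one effort choice applies to the whole list. A worker that does not work *shirks*: it pays no effort cost and observes nothing. Unskilled workers must shirk.

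**Supervision.** A *scheme* starts with a random draw from a finite set, independent of types and answers. The draw determines the assignment, a *briefing* $M=(M_u)_{u\in U}$, and any secret coins. Worker $u$ is told $M_u$, which might be its level. All workers then simultaneously submit reports from a finite set that contains $\{-1,1\}^k$ and is chosen by the designer.

The supervisor *examines* at most $B\ge1$ tasks and learns their correct answers. The scheme is *preplanned* if the draw determines these tasks. It is *adaptive* if each choice may also depend on the reports and on the answers examined so far.

Each worker pays a penalty in $[0,C]$, which may be any function of the draw, all reports, and the examined answers. We write
$$\Lambda=C/c\ge1,\qquad q=1/\Lambda .$$

**Side information.** Before acting, each worker $u$ receives a signal $s_u$ from a finite set. The signal includes its own type and $M_u$. The vector of signals is drawn from an arbitrary distribution that depends only on the types and on $M$. The workers know this distribution and the scheme. The designer does not know the distribution.

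Anything told to one worker may thus reach the others, while the rest of the draw stays secret. We measure the secrecy of the assignment as follows.

**Definition 1.** Given $M$, worker $v\ne u$ is a *candidate* of $u$ if $\Pr(u,v\text{ are neighbors}\mid M)>0$. A scheme has *ambiguity at most $w$* if every worker always has at most $w$ candidates.

A scheme that publishes its assignment has ambiguity at most $\Delta$. Taking $w=N$ imposes no restriction.

**Strategies.** An action is either to shirk and send a report, or to work and apply a rule that maps observations to reports. A strategy assigns a distribution over actions to each signal. Workers minimize expected penalty plus effort cost, and *equilibrium* means Bayes–Nash equilibrium. A worker is *truthful* if it works and reports its observations. A proficient worker that takes any other action *defects*.

**Definition 2.** A scheme is *robust* if, for every side information and every equilibrium, the expected number of defectors is at most $\varepsilon N$.

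We fix $k\ge3$, $r\ge2$, $a\in(0,1]$, $\delta\in(0,1)$ and $\varepsilon\in(0,1-\delta)$. Asymptotic constants may depend on these five numbers. In a robust scheme, at least $(1-\delta-\varepsilon)N$ workers work in expectation. We put $\rho=(1-\delta)/2$.

Our lower bounds use only one property of the penalty rule. Call a worker *exposed* if one of its neighbors works or one of its tasks is examined.

**Lemma 1.** *Fix a scheme, possibly adaptive, the strategies of the workers other than $u$, and a signal of $u$. If a working action leaves $u$ exposed with conditional probability $x$, then some mixture of shirking actions has expected penalty at most $Cx$ larger. In particular, that mixture is at least as good as the working action if $x\le q$, and strictly better if $x<q$.*

*Proof.* Let $\psi$ be the reporting rule of the working action. The shirking mixture draws a uniform $\xi\in\{-1,1\}^k$ and reports $\psi(\xi)$.

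Consider a run in which $u$ works and observes $\xi$. Form a second run by resampling the correct answers of the $k$ tasks of $u$. Keep $\xi$, the draw, the signals, the other answers, and the actions and observation noise of the other workers. In the second run $\xi$ is uniform and independent of everything else, so this run has the law induced by the shirking mixture.

If $u$ is not exposed in the first run, the two runs have the same reports. By induction on the examinations, the supervisor examines the same tasks and sees the same answers. The penalties are then equal. Otherwise they differ by at most $C$. The last assertion follows because shirking saves $c=Cq$. ∎

## 4 One Level Supervised Schemes

We first describe the penalty used in all our constructions. It is the disagreement penalty of [1], together with an option to pass, as used for example by Shah and Zhou [12].

A report is either a vector $y\in\{-1,1\}^k$ or *pass*. Each worker has a *superior*, who is another worker or the supervisor. It also has a *reference task*, which sits at a secret position $i$ of its list, uniform and independent of the signals and of the superior's action. Let $z$ be the superior's answer to that task. We set $z=0$ if the superior passes, or if it is the supervisor and was not assigned to check this worker. For $\Lambda\ge2$, the *comparison penalty* is
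$$\frac C2-c\ \text{ for passing},\qquad \frac C2(1-y_iz)\ \text{ for reporting }y .$$
Put
$$p=\frac{4}{a^2\Lambda}.$$
Call a strategy *plain* if, at signals of positive probability, it uses only two actions: being truthful, and passing without working.

**Lemma 2.** *Suppose that the superior of $u$ is the supervisor, or is chosen among workers who use plain strategies. Then every best response of $u$ is plain. If $u$ is proficient and $\Pr(z\ne0\mid s_u)>p$, being truthful is its only optimal action at $s_u$.*

*Proof.* Let $x=\Pr(z\neq0\mid s_u)$. Without work, every vector $y$ has expected penalty $C/2$, which is worse than passing.

Suppose that $u$ works and observes $\xi$. Given $\xi$, $i$ and $z\ne0$, the mean of $z$ is $b\xi_i$, where $b=a$ for the supervisor and $b=a^2$ for a worker. Reporting $y$ therefore has expected penalty
$$\frac C2-\frac{Cbx}{2k}\sum_{i=1}^k y_i\xi_i .$$
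Working can be as good as passing without work only if $Cbx/2\ge2c$. In that case $y=\xi$ is the unique optimal report for every $\xi$. If $x>p$, then $Cbx/2>2c$, and working is strictly better. ∎

**Proposition 1.** *If $p<1$ and $B>pN$, there is a robust preplanned scheme with a public assignment.*

*Proof.* Give the workers disjoint lists. Choose $\min\{B,N\}$ workers uniformly in secret and examine their reference tasks. At every signal, a worker is chosen with probability greater than $p$. By Lemma 2, nobody defects. ∎

## 5 Hierarchical Supervised Schemes

We first show how rumors stop a supervision tree. We then build a hierarchy that withstands them.

### 5.1 Supervision Trees

Given $F_0,\eta\in(0,1)$, a *rumor state* is a random integer $J\ge0$ with
$$\Pr(J\le j)=F_j=\min\{1,\;F_0(1-\eta)^{-j}\}.$$
It satisfies
$$\Pr(J=j)\le\eta F_j\quad(j\ge1),\qquad J\le H:=\lceil \eta^{-1}\ln(1/F_0)\rceil. \tag{1}$$

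If $S\subseteq U$ and $F_0\le\delta^{|S|}$, we can *seed $J$ at $S$*. When all workers in $S$ are unskilled, set $J=0$ with probability $F_0/\delta^{|S|}$. In all remaining cases, draw $J$ from its law conditioned on $J\ge1$. Then $J=0$ implies that all of $S$ is unskilled, and $J$ is independent of the types outside $S$.

By a *supervision tree* we mean a scheme in which each worker is told a level $l\ge1$, and at most $k$ workers have level 1. The draw gives each worker of level $l\ge2$ a superior of level $l-1$. Its penalty depends only on the draw, its own report, and its superior's report. Here we impose no bound on the number of workers per task, because in the construction of [1] a task can be shared along a whole path.

**Theorem 1.** *For every supervision tree there is side information under which, in every equilibrium, no worker of level greater than $\lceil2k\Lambda\ln(1/\delta)\rceil$ ever works.*

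*Proof.* Reveal $M$ to everyone. Take $\eta=q/2$ and $F_0=\delta^k$, and seed $J$ at the first level. Tell each worker of level $l\ge2$ whether $J\le l-1$.

We show by induction that no worker of level $l$ works when $J\le l-1$. For $l=1$ these workers are unskilled. Consider a worker of level $l\ge2$ who learns that $J\le l-1$. Its superior can work only if $J=l-1$, which has conditional probability at most $\eta<q$ by (1). In the coupling of Lemma 1, its penalty is unchanged whenever its superior shirks. Shirking is therefore strictly better than working.

Since $J\le H$ always, workers of level $l\ge H+1$ never work. ∎

### 5.2 Block Hierarchies

The argument above starts from an event of constant probability. To make all such events rare, we replace each node of the tree by a block of workers and hide each superior within its block.

Assume $w\ge3$ and $p\le\rho^2/2$. Put
$$m=\min\{\lfloor w/3\rfloor,\lfloor B/(2p)\rfloor\},\qquad t=\max\{1,\lfloor B/m\rfloor\}.$$
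Divide the workers into fixed blocks of size $m$. Arrange the blocks in $t$ binary trees, filling each depth before starting the next. This arrangement is public, and it is the whole briefing. If the last block is incomplete, fill it with imaginary workers who have independent types, hear no rumors, and play best responses. That block has no children, so they affect nobody.

Match every non-root block to its parent block by an independent, secret, uniform bijection. The match of a worker in the parent block is its superior. The pair shares one task that nobody else receives, and this is the lower worker's reference task. A root worker has an unshared reference task. The supervisor examines these tasks for $\min\{B,tm\}$ root workers chosen uniformly in secret.

Fill the remaining positions with unshared tasks, shuffle each list independently and secretly, and use the comparison penalty. We call the result a *block hierarchy*. It is preplanned, it gives each task to at most two workers, and its ambiguity is at most $3m\le w$.

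The next lemma bounds the growth of defection along a path of blocks. In its applications, $Y_i$ is the fraction of a block that is proficient, and $Z_i$ is the fraction of those workers that defects.

**Lemma 3.** *Let $Y_i,Z_i$, for $0\le i\le d$, be random variables in $[0,1]$, with $Z_0=0$ and $\Pr(Y_i<\rho)\le\gamma$. Suppose that $0\le\theta\le\rho^2/2$ and*
$$\mathbb E\bigl[Y_{i-1}(1-Z_{i-1})\,Y_iZ_i\bigr]\le\theta\,\mathbb E[Y_iZ_i]\qquad(1\le i\le d). \tag{2}$$
*Then $\mathbb E Z_d\le2\gamma d\exp(2\theta d/\rho^2)$.*

*Proof.* Pointwise,
$$Z_i-Z_{i-1}\le(1-Z_{i-1})Z_i\le\rho^{-2}Y_{i-1}(1-Z_{i-1})Y_iZ_i+\mathbf 1[Y_{i-1}<\rho]+\mathbf 1[Y_i<\rho].$$
Taking expectations and using (2) gives $(1-\theta/\rho^2)\,\mathbb EZ_i\le\mathbb EZ_{i-1}+2\gamma$. Since $(1-x)^{-1}\le\exp(2x)$ on $[0,1/2]$, the claim follows by iteration. ∎

**Theorem 2.** *Let $w\ge3$, $p\le\rho^2/2$ and $D=\log_2(1+2N/B)$. In the block hierarchy, for every side information and every equilibrium, the expected number of defectors is at most*
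$$4ND\exp\left(\frac{2pD}{\rho^2}-\frac{\rho m}{4}\right). \tag{3}$$

*Proof.* Each root worker is checked with probability $\min\{1,B/(tm)\}\ge2p$. By Lemma 2, no root worker defects. By induction on depth, the same lemma shows that all strategies are plain.

If all blocks are roots, we are done. Otherwise $N>m$, so there are at most $2N$ workers including the imaginary ones. A block at depth $d\ge1$ exists only if $tm(2^d-1)<N$. Since $tm\ge B/2$, this implies $d\le D$.

Fix a path of blocks starting at a root, and define $Y_i,Z_i$ as above, with $Z_i=0$ if $Y_i=0$. The Chernoff bound gives $\Pr(Y_i<\rho)\le\exp(-\rho m/4)$.

The truthful fraction of block $i-1$ is $X=Y_{i-1}(1-Z_{i-1})$. The briefing is deterministic, so the matchings are independent of the types, signals and chosen actions. For a worker $u$ in block $i$, it follows that
$$\Pr(z\ne0\mid s_u)=\mathbb E[X\mid s_u].$$
By Lemma 2, $u$ defects only at signals where this is at most $p$. Given $s_u$, its own randomization is independent of $X$. Hence
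$$\mathbb E\bigl[X\,\mathbf 1[u\text{ defects}]\bigr]\le p\Pr(u\text{ defects}).$$
Averaging over block $i$ gives (2) with $\theta=p$. Apply Lemma 3 to each block and sum. ∎

**Which rumors are harmful?** The rumors of Theorem 1 combine information about skills with information about levels. Information about skills alone does little damage. Call side information *prior* if $s_u=(M_u,\zeta_u)$, where the joint law of the $\zeta_u$ depends only on the types.

**Theorem 3.** *Let $p\le\rho^2/4$, $N\ge1/p$ and $D=\log_2N$. There is a preplanned scheme with $B=1$ such that, for every prior side information and every equilibrium, the expected fraction of defectors is at most $2D\exp(4pD/\rho^2-\rho N/4)$. This tends to zero as $N\to\infty$.*

*Proof.* Use the block hierarchy with $m=t=1$, but place the workers by a secret uniform permutation and tell each only its depth. As before, all strategies are plain and the root does not defect.

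For each worker $v$ and each depth $i$, independently sample the action that $v$ would take at the signal $(i,\zeta_v)$. These signals have positive probability, since the placement is independent of $\zeta$. Let $Y$ be the proficient fraction of the whole crowd, and let $Z_i$ be the fraction of proficient workers who would defect at depth $i$.

Condition on $\zeta$, on the sampled actions, and on $u$ having depth $i\ge1$. The superior of $u$ is uniform among the other workers, so it is truthful with probability at least $Y(1-Z_{i-1})-1/N$. Thus $u$ would defect at depth $i$ only if
$$\mathbb E[Y(1-Z_{i-1})\mid\zeta_u]\le p+1/N\le2p .$$
Averaging as in Theorem 2 gives (2) with $Y_i=Y$ and $\theta=2p$. The occupant of a position at depth $i$ defects with probability $\mathbb E[YZ_i]$. Lemma 3, with $\gamma=\exp(-\rho N/4)$, gives the bound. ∎

## 6 Incentive Schemes with Arbitrary Assignments and Penalties

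We now drop all assumptions on the structure of the scheme. There need not be levels or superiors, and every penalty may depend on every report.

### 6.1 Preplanned Supervision

We extract levels from the distribution of the assignment. A rumor can then start in two ways: all the workers likely to be checked may be unskilled, or all the candidates of a single worker may be unskilled.

**Theorem 4.** *Consider a preplanned scheme with ambiguity at most $w$, and put*
$$L=\min\bigl\{4r\Lambda B\ln(1/\delta),\ \ w\ln(1/\delta)+\ln(4\Lambda)\bigr\}.$$
*There are side information and an equilibrium in which, with probability one, at most*
$$4r\Lambda B\,(1+\Delta)^{4\Lambda L}$$
*workers work. This bound does not depend on $N$.*

*Proof.* Reveal $M$ to everyone and treat each of its values separately. All probabilities below are conditional on $M$. Let $\eta=q/4$.

*Levels.* Let $\alpha_u$ be the probability that a task of $u$ is examined, and let $S=\{u:\alpha_u>\eta\}$. Since $\sum_u\alpha_u\le rB$, we have $|S|\le4r\Lambda B$. Define increasing sets by $T_1=S$ and
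$$\beta_u(j)=\Pr(u\text{ has a neighbor in }T_j),\qquad T_{j+1}=S\cup\Bigl\{u:\sum_{i=1}^j\beta_u(i)\ge1\Bigr\}.$$
We have $\sum_u\beta_u(i)\le\Delta|T_i|$, and so $|T_{j+1}|\le|S|+\Delta\sum_{i\le j}|T_i|$. By induction,
$$|T_j|\le|S|(1+\Delta)^{j-1}. \tag{4}$$

Take a rumor state with $F_0=\exp(-L)$, so that $H=\lceil4\Lambda L\rceil$. For $u\notin S$, let $h_u$ be the largest $j\le H$ with $u\notin T_j$. The first $h_u-1$ values of $\beta_u$ sum to less than one, and therefore
$$\sum_{j=1}^{h_u}\beta_u(j)<2. \tag{5}$$

*Signals.* Besides $M$ and its own type, a worker learns only whether it is *alarmed*. Workers in $S$ are never alarmed. For the others there are two cases.

1. If $L$ equals its first expression, then $F_0\le\delta^{|S|}$. Seed $J$ at $S$, and alarm $u$ when $J\le h_u$.
2. Otherwise $F_0=\eta\delta^w$. Draw $J$ independently of the types. Alarm $u$ when $J\le h_u$, and also when all its candidates are unskilled.

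In both cases, for $u\notin S$, the pair consisting of $J$ and the alarm of $u$ is independent of the type of $u$. The scheme's draw is independent of $J$ and the types.

*Equilibrium.* Consider the restricted game in which alarmed workers must shirk but may send any report. This game is finite, so it has an equilibrium. In state $j\ge1$ only members of $T_j$ can work, and in state $0$ only members of $S$ can work.

Let $u\notin S$ be proficient, and let $E$ be the event that it is alarmed. Then $\Pr(E)\ge F_{h_u}$. No neighbor works when all candidates are unskilled, so (1) and (5) give
$$\Pr(E,\ J\ge1,\ \text{a neighbor works})\le\sum_{j=1}^{h_u}\Pr(J=j)\,\beta_u(j)\le2\eta F_{h_u}\le2\eta\Pr(E).$$
In case 1, nobody works in state $0$. In case 2, state $0$ has probability $\eta\delta^w\le\eta\Pr(E)$. Finally, given $E$, a task of $u$ is examined with probability $\alpha_u\le\eta$.

An alarmed proficient worker is thus exposed with conditional probability at most $4\eta=q$. By Lemma 1, no working action improves on its best shirking action. The equilibrium of the restricted game is therefore an equilibrium of the full game. Only members of $T_H$ ever work, and (4) gives the bound. ∎

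Theorems 2 and 4 match up to the constant in the exponent.

**Theorem 5.** *There are positive constants $K_0,K_1,K_2$, depending only on $k,r,a,\delta,\varepsilon$, with the following property. Let $\Lambda\ge K_0$, $w\ge K_0\ln\Lambda$ and $\nu=\min\{w,\Lambda B\}$. A robust preplanned scheme with budget $B$ and ambiguity at most $w$ exists if*
$$N\le B\exp(K_1\Lambda\nu),$$
*and does not exist if*
$$N\ge B\exp(K_2\Lambda\nu).$$

*Proof.* We take $K_0\ge3$ large enough that $p\le\rho^2/4$. The hypotheses give $\nu\ge K_0$. Since $\Lambda/\ln\Lambda$ is increasing for $\Lambda\ge3$, they also give
$$\ln\Lambda\le\nu\,(\ln K_0)/K_0. \tag{6}$$

In Theorem 4 we have $L=O(\nu)$, so in some equilibrium at most $B\exp(O(\Lambda\nu))$ workers work. Robustness requires $(1-\delta-\varepsilon)N$. This proves the second assertion.

For the first, use the block hierarchy and set $K_1=a^4\rho^3/2048$. For large $K_0$ we have $m\ge a^2\nu/16$. Also
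$$D\le2+2K_1\Lambda\nu\le4\Lambda\nu,\qquad \frac{2pD}{\rho^2}\le2+\frac{a^2\rho\nu}{128}.$$
By (3), the expected fraction of defectors is at most
$$16\Lambda\nu\exp\bigl(2-a^2\rho\nu/128\bigr).$$
By (6) and $\nu\ge K_0$, this is at most $\varepsilon$ once $K_0$ is large enough. ∎

### 6.2 Adaptive Supervision

An adaptive supervisor might try to stop a rumor by checking workers just below the place where work has ceased. The proof of Theorem 4 does not cover this. The probability of being examined now depends on the equilibrium, and a worker can influence it through its own report. Nevertheless, at a fixed penalty, a bound of the same form holds.

**Theorem 6.** *There is a constant $K$, depending only on $k,r,\delta,\Lambda$, with the following property. For every adaptive scheme with ambiguity at most $w$, there are side information and an equilibrium in which the expected number of workers who work is at most*
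$$B\exp\bigl(K\min\{w+1,B\}\bigr).$$

The proof, in Appendix A, finds the levels, the rumors and the equilibrium together as one fixed point.

**What must be hidden from the workers?** We can now read off the costs of robustness.

**Corollary 1.** *Let $N\to\infty$. For fixed $\Lambda\ge K_0$, statements (a) to (c) hold both for preplanned and for adaptive schemes.*

*(a) With unrestricted ambiguity, the least budget of a robust scheme is $\Theta(\log N)$.*

*(b) With a public assignment, the least budget is $\Theta(N)$.*

*(c) A robust scheme with budget $N^{1-\Omega(1)}$ needs ambiguity $\Omega(\log N)$. Ambiguity $O(\log N)$ suffices for budget $O(\log N)$.*

*For fixed $B$ and unrestricted ambiguity, the least $\Lambda$ that admits a robust preplanned scheme is $\Theta(\sqrt{\log N})$.*

*Proof.* Preplanned schemes are a special case of adaptive ones. By Theorem 6, robustness requires
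$$(1-\delta-\varepsilon)N\le B\exp(K\min\{w+1,B\}).$$
This gives the lower bounds in (a) to (c), with $w=\Delta$ in (b). The upper bounds follow from Proposition 1 and from Theorem 5, with $w$ and $B$ large multiples of $\ln N$.

For fixed $B$, Theorem 4 requires $N\le\exp(O(\Lambda^2))$. Theorem 5 with $w=N$ gives a robust scheme when $\Lambda$ is a large multiple of $\sqrt{\ln N}$. ∎

Part (c) is a counterpart to the information bound of [1]. There, a worker is told $\Theta(\log\log N)$ bits, which name its level. In a block hierarchy with blocks of logarithmic size, another $\Theta(\log\log N)$ bits would name its superior, and these are withheld.

### 6.3 Smooth Effort Functions

The impossibility does not come from our use of two effort levels. In the heterogeneous model of [1], a worker chooses an error probability $e\in(0,1/2]$ at cost $kf(e)$. It submits answers that are wrong with probability $e$, which we take to be independent across tasks and workers.

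The effort function $f$ is differentiable, decreasing and strictly convex. Both $f$ and $|f'|$ tend to infinity at $0$ and to zero at $1/2$. For a threshold $\varepsilon_0\in(0,1/2)$, let $\sigma_f$ solve $-kf'(\sigma_f)=C(1-2\varepsilon_0)$. The population is *proficient on average* if $\mathbb E\sigma_f\le\varepsilon_0$. Under this condition and without side information, every worker with $\sigma_f\le\varepsilon_0$ chooses $e<\varepsilon_0$ in the trees of [1].

**Theorem 7.** *For all $k,r,C$ and $\varepsilon_0\in(0,1/2)$, there are a constant $K$ and a population with two such effort functions, proficient on average, for which the following hold on binary tasks.*

*(a) For every supervision tree there is side information under which, in every equilibrium, no worker of level greater than $K$ chooses $e<\varepsilon_0$.*

*(b) For every preplanned scheme with ambiguity at most $w$, there are side information and an equilibrium in which at most $B\exp(K\min\{w+1,B\})$ workers choose $e<\varepsilon_0$.*

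The proof is in Appendix B.

## 7 Conclusions

In one-round crowdsourcing with bounded penalties, workloads and task sharing, constant supervision depends on what the workers cannot learn. Suppose that a fixed positive fraction of them is unskilled, and that rumors can combine skills with instructions. Then a logarithmic number of checks is necessary, and for a large enough penalty it is sufficient. Publishing the assignment raises the requirement to a linear number, which is the order achieved with no hierarchy at all.

We have not determined the optimal dependence on $\Lambda$ for adaptive supervision. Our lower bounds also do not cover schemes that assign tasks after hearing from the workers, or budgets that hold only in expectation.

## References

1. L. de Alfaro, M. Faella, V. Polychronopoulos, M. Shavlovsky. Incentives for truthful evaluations. arXiv:1608.07886.
2. D. Bergemann, S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics* 11, 2016.
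3. G. Calvo, S. Wellisz. Supervision, loss of control, and the optimum size of the firm. *Journal of Political Economy* 86, 1978.
4. X. A. Gao, J. R. Wright, K. Leyton-Brown. Incentivizing evaluation via limited access to ground truth: peer-prediction makes things worse. arXiv:1606.07042.
5. I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3, 1952.
6. N. Goel, B. Faltings. Deep Bayesian trust: a dominant and fair incentive mechanism for crowd. *AAAI*, 2019.
7. M. Halac, E. Lipnowski, D. Rappoport. Rank uncertainty in organizations. *American Economic Review* 111, 2021.
8. S. Ichihashi, F. Li, D. Zou. Monitoring hierarchies in knowledge production. arXiv:2609.10499.
9. A. Kajii, S. Morris. The robustness of equilibria to incomplete information. *Econometrica* 65, 1997.
10. H. Pei, B. Strulovici. Robust implementation with costly information. arXiv:2112.06032.
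11. A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review* 79, 1989.
12. N. Shah, D. Zhou. Double or nothing: multiplicative incentive mechanisms for crowdsourcing. *Journal of Machine Learning Research* 17, 2016.
13. O. Williamson. Hierarchical control and optimum firm size. *Journal of Political Economy* 75, 1967.
14. E. Winter. Incentives and discrimination. *American Economic Review* 94, 2004.
15. H. Zarkoob, H. Fu, K. Leyton-Brown. Report-sensitive spot-checking in peer-grading systems. *AAMAS*, 2020.

## Appendix A. Proof of Theorem 6

Reveal $M$ to everyone and condition on it. Let $W_{uv}$ be the probability that $u$ and $v$ are neighbors. The matrix $W$ is symmetric, has zero diagonal, and has row sums at most $\Delta$. Put
$$\eta=\frac{q\rho}{6},\qquad \lambda=\lceil1/\eta\rceil,\qquad A=\frac{2rB}{q\rho}.$$

We give two constructions. The *global* one yields the bound in terms of $B$, and the *local* one yields the bound in terms of $w$. Their parameters are:

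- Global: $A'=(\lambda+2)A$, $\ \kappa=\Delta A'/\eta$, and $H=\lceil(\kappa/\delta+\ln2)/\eta\rceil$.
- Local: $A'=(\lambda+2)A\delta^{-w}$ and $H=\lceil\eta^{-1}\ln(1/(\eta\delta^w))\rceil$.

Let $J\in\{0,\dots,H\}$ have the law $\pi$ given by $\pi_0=(1-\eta)^H$ and $\pi_j=\eta(1-\eta)^{H-j}$ for $j\ge1$. Thus $\pi_0\le\frac12\exp(-\kappa/\delta)$ in the global construction, and $\pi_0\le\eta\delta^w$ in the local one.

For $0\le h\le H$, define the window $I_h=\{\max(0,h-\lambda),\dots,h\}$. Since $(1-\eta)^{\lambda+1}\le1/2$, we have $\pi(I_h)\ge\frac12\Pr(J\le h)$. Hence
$$\pi_h\le2\eta\,\pi(I_h)\qquad(h\ge1). \tag{7}$$

**Step 1: a game for each forecast.** A *forecast* is an array $x=(x_v(j))\in[0,1]^{U\times\{0,\dots,H\}}$. It is meant to bound the probability that $v$ works in state $j$. Put
$$n_j=\sum_vx_v(j),\qquad\beta_u(j)=\sum_vW_{uv}\,x_v(j).$$

For every $u$ and $j$, toss an independent coin with success probability $\min\{1,\beta_u(j)/\eta\}$. The *height* $h_u$ is the first $j$ with a success, or $\infty$ if there is none. Heights are independent of each other and of $J$. The law $\mu_u$ of $h_u$ is continuous in $x$, and it satisfies
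$$\mu_u(h)>0\text{ and }j<h\ \Longrightarrow\ \beta_u(j)<\eta,\qquad\qquad\sum_u\mu_u(j)\le\frac\Delta\eta\,n_j. \tag{8}$$

Let $P$ be the true product law of the types. In the local construction, draw the types from $P$, independently of $J$ and the heights.

In the global construction, proceed as follows. If $J=0$, make all workers of height $0$ unskilled, and give the others independent types with the usual probabilities. Let $Q$ be the resulting law of the types given $J=0$, averaged over the heights. If $J\ge1$, draw the types independently of the heights from the probability law
$$R\ \propto\ P-\min\{\pi_0Q,\ P/2\},$$
where the minimum is pointwise. The normalizing constant lies in $[1/2,1]$, so $R$ is continuous in $x$ and $R\ge P/2$. For an arbitrary forecast, the types need not have overall law $P$. Step 5 shows that they do for the forecast we select, and the earlier steps do not need this.

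In both constructions,
$$\Pr(u\text{ is proficient}\mid J=j,\ h_u=h)\ge\rho, \tag{9}$$
except when $j=h=0$ in the global one.

Worker $u$ is *alarmed* if $h_u$ is finite and $J\in I_{h_u}$. In the local construction, it is also alarmed if $h_u=0$ and all its candidates are unskilled. Each worker learns its type, its height, and whether it is alarmed. A worker that is not alarmed also learns $J$. We write the signals of a proficient worker as $(h,*)$ when it is alarmed and $(h,j)$ otherwise. The scheme's draw and the answers are independent of all these variables. This defines a finite game for each forecast.

**Step 2: a consistent forecast.** For a strategy profile $\sigma$, let $\sigma_v(s)$ be the probability that a proficient $v$ works at signal $s$. In the global construction the signal $(0,*)$ never occurs for a proficient worker, and we read $\sigma_v(0,*)$ as zero. Define
$$x'_v(j)=\sum_{h<j}\mu_v(h)+\sum_{j\le h\le j+\lambda}\mu_v(h)\,\sigma_v(h,*)+\sum_{h>j+\lambda}\mu_v(h)\,\sigma_v(h,j), \tag{10}$$
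where $h$ ranges over $\{0,\dots,H,\infty\}$. Then $x'$ is a forecast, and it is continuous in $(x,\sigma)$.

Map $(x,\sigma)$ to the set of pairs $(x',\sigma')$ in which each $\sigma'_u$ minimizes the ex ante loss of $u$ against $\sigma_{-u}$ in the game for $x$. Losses are continuous in $(x,\sigma)$ and linear in a worker's own strategy. We therefore have a correspondence from a compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

Fix such a point. Then $x'=x$, and $\sigma$ is an equilibrium of the game for $x$.

**Step 3: workers who expect idle neighbors.** Given $J=j$, a proficient worker of height $h\ge j$ receives exactly the signal used for that height in (10). Workers of smaller height are counted in (10) as always working. Hence
$$\Pr(v\text{ works}\mid J=j)\le x_v(j).$$
This remains true if we also condition on the height and type of a worker $u\ne v$, because that conditioning leaves the law of $h_v$ unchanged. The assignment is independent of who works, so
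$$\Pr(\text{a neighbor of }u\text{ works}\mid J=j,\ h_u=h,\ u\text{ proficient})\le\beta_u(j). \tag{11}$$

Call the signals appearing in (10) *quiet*. At every quiet signal of positive probability, the conditional probability that a neighbor works is at most $q/2$:

- At $(h,j)$ with $h>j+\lambda$, it is less than $\eta$, by (8) and (11).
- At $(h,*)$ with $h\ge1$, states $j<h$ contribute at most $\eta$ in total, for the same reason. By (7) and (9), state $h$ has conditional probability at most $\pi_h/(\rho\,\pi(I_h))\le2\eta/\rho$. The sum is at most $3\eta/\rho=q/2$.
- At $(0,*)$ in the local construction, a neighbor can work only if $J=0$. This has conditional probability at most $\pi_0/\delta^w\le\eta$.

Whether neighbors work does not depend on the action of $u$. By Lemma 1, any working action that $u$ uses at a quiet signal must therefore lead to an examination of one of its tasks with conditional probability at least $q/2$.

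**Step 4: counting.** In every outcome, at most $rB$ workers have a task examined. Let $\mathcal S$ be a family of quiet signals that occur only when $J$ lies in a set $I$. By Step 3,
$$\frac q2\sum_u\Pr(s_u\in\mathcal S,\ u\text{ works})\le rB\,\pi(I). \tag{12}$$

Apply (12) first to $\mathcal S=\{(h,j):h>j+\lambda\}$ and $I=\{j\}$, and then to $\mathcal S=\{(h,*)\}$ and $I=I_h$. Using (9), we get
$$\sum_u\sum_{h>j+\lambda}\mu_u(h)\,\sigma_u(h,j)\le A,\qquad\sum_u\mu_u(h)\,\sigma_u(h,*)\le A\quad(1\le h\le H).$$
In the local construction, $u$ is proficient and receives $(0,*)$ with probability at least $\rho\delta^w\mu_u(0)$. Taking $I=\{0,\dots,H\}$ in (12) gives
$$\sum_u\mu_u(0)\,\sigma_u(0,*)\le A\delta^{-w}.$$

Now sum (10) over $v$. Its middle sum involves at most $\lambda+1$ heights, so (8) yields
$$n_j\le A'+\frac\Delta\eta\sum_{i<j}n_i,\qquad\text{and hence}\qquad n_j\le A'\Bigl(1+\frac\Delta\eta\Bigr)^j. \tag{13}$$

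**Step 5: the types have the correct law.** Only the global construction needs an argument. By (8) and (13), $\sum_u\mu_u(0)\le\Delta A'/\eta=\kappa$. Under $Q$ the types are independent, and $u$ is unskilled with probability $\delta+(1-\delta)\mu_u(0)$. For every type profile $\tau$, therefore,
$$\frac{Q(\tau)}{P(\tau)}\le\prod_u\Bigl(1+\frac{\mu_u(0)}\delta\Bigr)\le\exp(\kappa/\delta).$$
It follows that $\pi_0Q\le P/2$. Thus $R=(P-\pi_0Q)/(1-\pi_0)$, and the overall law of the types is $\pi_0Q+(1-\pi_0)R=P$.

In both constructions, the conditional law of the signals given the types and $M$ is now valid side information, and $\sigma$ is an equilibrium under it. The expected number of workers who work is at most
$$\max_jn_j\le A'(1+\Delta/\eta)^H .$$
In the global construction, $A'=O(B)$ and $H=O(B)$. In the local construction, $A'=O(B\delta^{-w})$ and $H=O(w+1)$. The constants depend only on $k,r,\delta,\Lambda$. Choosing the better construction proves the theorem. ∎

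## Appendix B. Proof of Theorem 7

Write $x=1-2e$ and $g(x)=kf((1-x)/2)$. Put
$$b=\frac{C(1-2\varepsilon_0)}4,\qquad q=\frac{b}{2Ck},\qquad x_0=\frac q{2r}.$$
The equation for $\sigma_f$ becomes $g'(1-2\sigma_f)=2b$. Note that $x_0<1-2\varepsilon_0$.

Choose a continuous, strictly increasing $g'$ on $[0,1)$ with
$$g'(0)=0,\qquad g'(x_0)=b,\qquad g'(1-\varepsilon_0)=2b,\qquad\int_0^1g'=\infty,$$
and set $g(0)=0$. A *proficient* worker has cost $g$, and its value of $\sigma_f$ is $\varepsilon_0/2$. An *unskilled* worker has cost $g/q$, and this type has probability $\delta=\varepsilon_0$. Both effort functions have the required shape, and $\mathbb E\sigma_f\le\varepsilon_0/2+\delta/2=\varepsilon_0$.

Say that a worker *works* if it chooses $x>x_0$, and define exposure accordingly. A worker with $e<\varepsilon_0$ works. We show that the facts used in Theorems 1 and 4 hold with this meaning.

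Generate each answer as a copy of the correct answer with probability $x$, and as a fresh fair coin otherwise. The derivative in $x$ of a worker's expected penalty is a sum over its $k$ tasks. Each term is the difference in expected penalty between copying and tossing a coin on that task.

Condition on the draw and on which answers the other workers copy. If the task is not examined and nobody else copies it, a copy and a coin give the same distribution of everything the scheme sees, so the difference is zero. Otherwise it is at most $C$ in absolute value. A neighbor who does not work copies with probability at most $x_0$. At any signal, the derivative is therefore bounded in absolute value by
$$Ck\min\{1,\ \Pr(\text{exposed})+rx_0\}. \tag{14}$$

For $x\ge x_0$, an unskilled worker has marginal cost at least $b/q=2Ck$, so it never works. If a proficient worker is exposed with probability at most $q$, then (14) is at most $\frac32Ckq<b=g'(x_0)$. Every $x>x_0$ is then strictly worse than $x_0$. Below the first level of a supervision tree, only copying by the superior matters. There the same conclusion holds whenever the superior works with probability at most $q$.

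It remains to supply an equilibrium of the restricted game in Theorem 4, in which alarmed workers choose from $[0,x_0]$. Choose $\bar x\in(x_0,1)$ with $g'(\bar x)>Ck$. By (14), choices above $\bar x$ are never optimal, so the other workers may be confined to $[0,\bar x]$. Treat each pair of a worker and a signal of positive probability as a player. A game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium [5].

The proofs of Theorems 1 and 4 now apply with $\Lambda=1/q$ and $\delta=\varepsilon_0$. They give (a) and (b), respectively. ∎
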